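# Two Coupled Grammar Constraints: A Nearly Tight Trade-off between Size and Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** One context-free grammar constraint has an exact linearization of polynomial size. We study how well several such constraints can be linearized together. Consider two sequences of length $n$, each constrained by a grammar of size at most $g$, with nonnegative rewards on the pair of letters at each position. For every $s\ge1$ we construct a linear relaxation of size $(ng)^{O(s)}$ and integrality gap at most $n^{1/s}$. The construction also gives a quasi-polynomial-time approximation scheme. Conversely, for one fixed grammar with suitable domains and $1\le s\le n^{c}$, where $c>0$ is a constant, every linear or semidefinite relaxation of size $n^s$ has gap $n^{\Omega(1/(s\log(s\log n)))}$. The worst-case size needed for a constant gap greater than one thus lies between $n^{\Omega(\log n/\log\log n)}$ and $n^{O(\log n)}$ when $g$ is polynomial in $n$. With three sequences, every constant gap requires size $2^{n^{\Omega(1)}}$ for infinitely many $n$. The lower bounds use a rank theorem of Pelleriti and Pokutta and need no complexity assumption.

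**Keywords:** grammar constraints, polytope, extended formulations, integrality gap

## 1 Introduction

A global constraint is seldom used alone. Its linearization is therefore only as useful as the bound that remains once the rest of the model has been added. Pesant, Quimper, Rousseau, and Sellmann [15] proved that a flow model of cubic size describes the convex hull of a context-free grammar constraint. Their aim was to obtain tight relaxations of models that combine it with other constraints. Often these are further grammar constraints. Shift scheduling has a sequence for each employee [4], and natural language processing uses linear relaxations to make several parsing models agree [17].

Two grammars already make exact optimization NP-hard, because their intersection can encode computation histories [3]. Kadioglu and Sellmann [8] studied which logical combinations of grammar constraints are tractable, and Tiwary [18] showed that compact exact formulations are not preserved under intersection of languages. These results do not say how tight a relaxation of a given size can be. To our knowledge, no approximation scheme for two coupled context-free grammars was known.

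We answer this question up to a doubly logarithmic factor. Let $\rho(n,S)$ be the best gap that relaxations of size $S$ can guarantee, over all domains and nonnegative rewards, for two sequences governed by a certain fixed grammar. There are constants $c,C>0$ such that, for large $n$ and $n^C\le S\le 2^{n^c}$,

$$
\frac{c\,\log^2 n}{\log S\,\log\log S}\ \le\ \log\rho(n,S)\ \le\ \frac{C\log^2 n}{\log S}.
$$

The upper bound extends to all grammars of polynomial size (Theorem 4), and the lower bound holds even for semidefinite relaxations (Theorem 5). So quasi-polynomial size brings the gap arbitrarily close to one, while polynomial size leaves a gap of $n^{\Omega(1/\log\log n)}$. For three grammars, quasi-polynomial size gives no constant gap (Theorem 6).

Several ingredients have precedents. Li [10] applied planar separators to the computations of two pushdown stores. Discarding a little of the objective to obtain small separators goes back to Baker [2], and our recursion is close in spirit to that of Adamaszek and Wiese [1]. Dynamic programming over partial right-hand sides appears in [5]. Our lower bound combines grid gadgets as in [13], self-composition as in [9], Greibach's hardest language [7], and the coset instances and rank theorem of [14].

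## 2 Basic Concepts

The size of a context-free grammar is the total length of its productions. For languages without the empty word, conversion to Chomsky or Greibach normal form increases the size only polynomially [16]. We write $[n]=\{1,\dots,n\}$, assume $n\ge2$, and use $\log$ for the binary logarithm.

**Definition 1 (Grammar Constraint).** A grammar $G$ and domains $D_1,\dots,D_n$ define the set of feasible words $W=L(G)\cap(D_1\times\dots\times D_n)$, which we assume to be nonempty. The *letter vector* $y(w)$ of a word has $y_{ia}=1$ if $w_i=a$, and $y_{ia}=0$ otherwise.

**Definition 2 (Joint Polytope).** Let $W_1,\dots,W_r$ be given by grammar constraints of length $n$. We call $e\in[r]$ an *employee*. For words $w^e\in W_e$, the vector $z(w^1,\dots,w^r)$ has a one in coordinate $(i,w^1_i,\dots,w^r_i)$ for each $i$, and zeros elsewhere. The *joint polytope* $P$ is the convex hull of these vectors. For a reward vector $p\ge0$, let $\mathrm{OPT}(p)=\max_{z\in P}p\cdot z$.

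**Definition 3 (Size and Gap).** A convex set has a *linear description of size $S$* if it is an affine image of a polyhedron defined by $S$ inequalities and any number of equations. In a *semidefinite description of size $S$*, the inequalities are replaced by a linear matrix inequality of order $S$. Linear descriptions are a special case. A *relaxation* is a set $Q\supseteq P$ with such a description. It has *gap at most $\rho$* if $p\cdot z\le\rho\,\mathrm{OPT}(p)$ for all $z\in Q$ and all $p\ge0$.

A relaxation may depend on the grammars and the domains, but not on the rewards.

### 2.1 Known Results

**Theorem 1 ([15]; see also [12]).** *For a grammar of size $g$ in Chomsky normal form, $\mathrm{conv}\{y(w):w\in W\}$ has a linear description of size $O(gn^3)$.*

A word that optimizes a linear function of $y(w)$ can be found in polynomial time by weighted parsing.

**Theorem 2 ([11]).** *A planar graph with $N$ vertices and nonnegative vertex weights has a set of at most $\sqrt{8N}$ vertices whose removal leaves components of at most $2/3$ of the total weight each.*

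A finite family of strings in $\mathbb F_2^m$ is *$t$-wise uniform* if a uniformly chosen member is uniformly distributed on every set of at most $t$ coordinates.

**Theorem 3 (Pelleriti and Pokutta [14]).** *There are constants $c_1,c_2>0$ with the following property. Let $(u_x)$ and $(v_y)$ be $2d$-wise uniform families in $\mathbb F_2^m$, where $d\ge1$. For each $y$, let $F_y$ be a real polynomial of degree at most $d$ on $\{0,1\}^m$ such that all $F_y(u_x)$ lie in $[0,1]$. Let $\xi$ have independent entries, each equal to one with probability $\eta\in(0,1/2)$, and suppose that $\mathbb E_{y,\xi}F_y(v_y\oplus\xi)\le-\delta<0$.*

*Suppose further that $F_y(u_x)=f_x(z_y)$, where the points $z_y$ lie in a set $Q$ with a semidefinite description of size $S$, and the functions $f_x$ are affine and nonnegative on $Q$. Then*
$$c_2(S+1)^2\ge\delta\exp(c_1d\,\eta^{3/2}).$$

This is Main Theorem 1 of [14] combined with the factorization theorem (Theorem 2.4 there), which bounds the positive semidefinite rank of $(f_x(z_y))$ by $S+1$. The noise parameter of [14] is $\sqrt{1-2\eta}$, and we have used $1-\sqrt{1-2\eta}\ge\eta$.

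We write $d_H$ for Hamming distance and $h_2$ for binary entropy. A Hamming ball of radius $\alpha m\le m/2$ in $\mathbb F_2^m$ has at most $2^{h_2(\alpha)m}$ points.

## 3 Linearization of Two Grammar Constraints

Let $G_1,G_2$ be in Chomsky normal form, with start symbols $S_1,S_2$ and size at most $g$. We first join their flow models into one system of equations. We then build a single new grammar whose words list integer solutions of this system, and apply Theorem 1 to it.

### 3.1 The Coupled System

The system $Mx=\beta_0$ has a row $(e,i,j,A)$ for each employee $e$, interval $[i,j]$, and non-terminal $A$ of $G_e$. It also has a coupling row $(i,a,b)$ for each position and pair of letters. There are three kinds of columns.

- For each production $A\to BC$ of $G_e$ and $i\le k<j$, a column has $+1$ in row $(e,i,j,A)$ and $-1$ in rows $(e,i,k,B)$ and $(e,k+1,j,C)$.
- For each production $A\to a$ of $G_e$ and each position $i$ where the domain of $e$ contains $a$, a *free leaf* has the single entry $+1$ in row $(e,i,i,A)$.
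- For each such free leaf and each letter $b$, a *tied leaf* has the same entry and one more. The additional entry is $+1$ in row $(i,a,b)$ if $e=1$, and $-1$ in row $(i,b,a)$ if $e=2$.

The vector $\beta_0$ is one in the two rows $(e,1,n,S_e)$ and zero elsewhere.

**Lemma 1.** *The nonnegative integer solutions of $Mx=\beta_0$ correspond to triples $(T_1,T_2,J)$, where $T_e$ is a parse tree of a word $w^e\in W_e$ and $J\subseteq[n]$. At a position $i\in J$ both leaves are tied through row $(i,w_i^1,w_i^2)$. At all other positions both leaves are free.*

*Proof.* Fix $e$ and consider its rows by decreasing interval length. Among these rows, the negative entries of a column belong to shorter intervals than its positive entry. The rows of $[1,n]$ therefore force exactly one column, which expands $S_e$. Each later row receives one column for every time that an earlier column demands it. This is the top-down construction of a parse tree. In particular, each employee has exactly one leaf at each position. The coupling rows then force the two leaves to be both free, or tied through the same row. Conversely, every such triple satisfies the equations. □

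Each solution uses $4n-2$ columns. Let $\pi(x)_{iab}$ be the sum of the variables of the tied leaves of employee 1 that meet row $(i,a,b)$. Then $\pi(x)$ is $z(w^1,w^2)$ with the positions outside $J$ set to zero.

The *graph* $X_J$ of a solution has the used columns as vertices. Its edges are those of $T_1$ and $T_2$, together with a *rung* between the two leaves at each position in $J$. Its maximum degree is at most three. It is planar, since $T_1$ can be drawn above a line and $T_2$ below it.

A *hierarchy* splits the vertex set in two, and each part again, until only single vertices remain. Its *width* is the largest number of edges leaving any of its parts.

For $\omega\ge3$, define a grammar $G^{(\omega)}$ as follows. Its letters are the column indices of $M$. Its non-terminals are the $\{0,\pm1\}$-vectors on the rows of $M$ with at most $\omega$ nonzero entries, and its start symbol is $\beta_0$. It has the production $\beta\to\beta'\beta''$ whenever $\beta=\beta'+\beta''$, and the production $\beta\to j$ whenever column $j$ equals $\beta$. Its size is $(ng)^{O(\omega)}$.

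**Lemma 2.** *The letter counts of every word of $G^{(\omega)}$ solve $Mx=\beta_0$. Every solution whose graph has a hierarchy of width at most $\omega-2$ arises in this way.*

*Proof.* By induction, the columns in a word derived from $\beta$ sum to $\beta$. For the second claim, sum the columns in a part $U$ of the hierarchy. Each edge corresponds to a row that has $+1$ at one end and $-1$ at the other. The sum is therefore $\pm1$ on the edges leaving $U$, one on the root rows of the roots in $U$, and zero elsewhere. Hence it is a non-terminal, and the hierarchy is a derivation tree. □

*Example 1.* Let a word consist of $m$ blocks of length $m$. Suppose that $G_1$ requires blocks $1$ and $2$, blocks $3$ and $4$, and so on, to be mirror images. Suppose that $G_2$ requires the same of blocks $2$ and $3$, blocks $4$ and $5$, and so on. With the natural parse trees, $X_{[n]}$ has a grid minor of side about $\sqrt n$. To obtain small width we must give up some rungs.

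### 3.2 Untying Few Positions

A separator of $X_{[n]}$ may contain many tree edges, and these cannot be given up. We avoid them by first grouping the vertices into pieces that have very few tree edges on their boundaries.

**Lemma 3.** *Let $T$ be a rooted binary tree with nonnegative vertex weights of total at most one. Let $Z$ be a vertex set and $\tau\ge1$. There is a set $Z^*\supseteq Z$ with $|Z^*|\le2(|Z|+\tau)$ such that each component of $T-Z^*$ has weight at most $1/\tau$ and is left by at most two edges of $T$. There are at most $2|Z^*|+1$ components.*

*Proof.* Work bottom-up. Mark a vertex if it weighs more than $1/\tau$ together with the descendants that it reaches through unmarked vertices. These sets are disjoint, so at most $\tau$ vertices are marked. Every unmarked component has weight at most $1/\tau$.

Add $Z$ to the marked set and close it under lowest common ancestors. The closure at most doubles the size. A remaining component has at most one edge going up. It has at most one edge going down, since otherwise it would contain the lowest common ancestor of two marked vertices. Its top vertex is the root or a child of a marked vertex, which gives the count. □

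**Lemma 4.** *Let $T_1,T_2$ be parse trees of words of length $n$, let $q_1,\dots,q_n\ge0$, and let $s\ge1$. There is a set $J$ with*
$$\sum_{i\in J}q_i\ge n^{-1/s}\sum_{i=1}^n q_i$$
*such that $X_J$ has a hierarchy of width at most $390\lceil2000s\rceil$.*

*Proof.* Put $t=\lceil2000s\rceil$ and give rung $i$ the reward $q_i$. Starting from $X_{[n]}$, we split vertex sets recursively and delete rungs along the way. We maintain the invariant that a set about to be split is left by at most $300t$ edges. This holds for the full vertex set. Let $U$ be such a set with $|U|\ge2$, and let $q(U)$ be the reward of the surviving rungs with both ends in $U$.

*Pieces.* Give each vertex of $U$ the weight $1/(2|U|)$. If $q(U)>0$, add $q_i/(4q(U))$ to both ends of each surviving rung $i$ inside $U$. All other vertices have weight zero, so the total is at most one.

Let $Z$ consist of both ends of all edges leaving $U$. Then $|Z|\le600t\le2t^2$. Apply Lemma 3 to each tree with $\tau=t^2$. This marks at most $8t^2$ vertices in all. Call the unmarked components *chunks*, and call both chunks and single marked vertices *pieces*. There are at most $25t^2$ pieces.

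By the choice of $Z$, each piece lies inside or outside $U$, and no chunk meets an edge leaving $U$. A chunk inside $U$ has at most $2|U|/t^2$ vertices, and the rungs that meet it have reward at most $4q(U)/t^2$.

*Separation.* Contract the pieces in the subgraph induced by $U$. The result is planar. Apply Theorem 2 to it twice: once weighting a piece by its number of vertices, and once by the number of its edges that leave $U$. The union $\mathcal S$ of the two separators has at most $2\sqrt{200}\,t\le30t$ pieces.

Delete all rungs that meet a chunk of $\mathcal S$. These rungs lie inside $U$ and have reward at most $(120/t)\,q(U)$. Each piece of $\mathcal S$ is now left by at most three edges, which makes at most $90t$ edges in all.

*Children.* The children of $U$ are the pieces of $\mathcal S$ and the vertex sets of the components that remain after removing $\mathcal S$. Each child has at most $2|U|/3$ vertices. Each is left by at most $\frac23\cdot300t+90t\le300t$ edges, so the invariant is preserved.

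Every edge between two children meets a piece of $\mathcal S$. Any union of children is therefore left by at most $390t$ edges. So we can separate the children by binary splits in any order within the claimed width. Later deletions can only reduce these counts.

*Total loss.* The sets at one depth of the recursion are disjoint. Processing them all retains at least a fraction $1-120/t\ge \exp(-240/t)$ of the surviving reward. There are fewer than $4n$ vertices, so splitting occurs at no more than $\log_{3/2}(3n)\le7\ln n$ depths. The retained fraction is at least $n^{-1680/t}\ge n^{-1/s}$. □

**Theorem 4.** *For two grammar constraints of length $n$ with grammars of size at most $g$, and for every $s\ge1$, the joint polytope has a linear relaxation of size $(ng)^{O(s)}$ and gap at most $n^{1/s}$. Given $p\ge0$, a pair of feasible words with reward at least $n^{-1/s}\,\mathrm{OPT}(p)$ can be found with $(ng)^{O(s)}$ arithmetic operations.*

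*Proof.* Let $\rho=n^{1/s}$ and $\omega=390\lceil2000s\rceil+2$. Apply Theorem 1 to the words of length $4n-2$ of $G^{(\omega)}$. Map the resulting polytope to letter counts and then by $\pi$, and call the image $R$. It has a linear description of size $(ng)^{O(s)}$.

For every $p\ge0$ we have
$$\mathrm{OPT}(p)/\rho\ \le\ \max_{z\in R}p\cdot z\ \le\ \mathrm{OPT}(p). \tag{1}$$
The right inequality follows from Lemmas 1 and 2. For the left one, apply Lemma 4 to parse trees of an optimal pair with $q_i=p(i,w^1_i,w^2_i)$, and then apply Lemma 2.

Set $Q=\{z: 0\le z\le\rho z'\text{ for some }z'\in R\}$. By (1), $p\cdot z\le\rho\,\mathrm{OPT}(p)$ on $Q$. Suppose that some $z\in P$ lies outside $Q$. Then $p\cdot z>\max_{z'\in Q}p\cdot z'$ for some vector $p$. Since $Q$ is down-closed in the nonnegative orthant, this remains true when the negative entries of $p$ are replaced by zero. That contradicts (1), so $P\subseteq Q$.

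Weighted parsing in $G^{(\omega)}$ finds a solution that attains the maximum in (1). Its two words are feasible, and their untied positions contribute a nonnegative reward. □

## 4 Lower Bounds for the Joint Polytope

We now show that Theorem 4 is nearly optimal and that it does not extend to three employees. Both statements use the same fixed grammar $G_0$, which is defined in Lemma 8.

**Theorem 5.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le s\le n^c$. For suitable domains, every linear or semidefinite relaxation of size at most $n^s$ of the joint polytope of two $G_0$-constraints has gap at least $n^{c/(s\log(s\log n))}$.*

**Theorem 6.** *There is a constant $c>0$ such that the following holds for every fixed $\rho\ge2$ and infinitely many $n$. For suitable domains, every linear or semidefinite relaxation with gap at most $\rho$ of the joint polytope of three $G_0$-constraints has size at least $2^{n^{c/\log\rho}}$.*

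The idea is to divide the equations of a linear system among the employees. They can appear to solve an unsolvable instance only by disagreeing, and this costs a small fraction of the reward. Grammars can repeat the test recursively, so the losses multiply.

### 4.1 Networks

**Definition 4 (Network).** A *network* for $r$ employees with block length $\ell$ consists of the following.

- A graph of maximum degree at most four on the *cells* $1,\dots,K$, where $K\le2^\ell$. Its edges are partitioned into classes $E_1,\dots,E_r$. No two edges of one class cross when the cells are placed in order on a circle.
- A subspace of $\mathbb F_2^{4\ell}$ for each cell, whose elements are its *labels*.
- At most $\ell$ homogeneous linear equations for each edge, involving the labels of its two ends.
- A set of $k\ge1$ *output cells*, each with a linear map $o_v$ from its labels to $\mathbb F_2^\ell$.

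A labeling $x=(x_v)$ has the output $o(x)\in\mathbb F_2^m$, where $m=k\ell$. It is *consistent* if it satisfies all edges. Let $\mathcal C$ be the space of outputs of consistent labelings. We speak of a *$(\gamma,d)$-network* if $\dim\mathcal C\le(1-\gamma)m$ and $\mathcal C$ is $2d$-wise uniform. We put $\theta=k/K$.

For $\gamma>0$, fix $\Delta=\Delta(\gamma)\in(0,1/4)$ with $16\Delta+h_2(\Delta)<\gamma$.

**Lemma 5.** *Every $(\gamma,d)$-network has a coset $\mathcal U$ of $\mathcal C$ such that $d_H(u,o(x))>\Delta m$ for every $u\in\mathcal U$ and every labeling $x$ that violates at most $4\Delta k$ edges.*

*Proof.* There are at most $2K$ edges, and hence at most $(2K+1)^{4\Delta k}\le2^{12\Delta m}$ sets of at most $4\Delta k$ edges. Dropping the equations of such a set increases the dimension of the output space by at most $4\Delta m$. The number of strings within distance $\Delta m$ of a resulting output is therefore at most
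$$2^{(1-\gamma+16\Delta+h_2(\Delta))m}<2^m.$$
The set of these strings is invariant under adding elements of $\mathcal C$, so it misses an entire coset. □

Fix a map $\mathrm{enc}:\mathbb F_2^{4\ell}\to\mathbb F_2^{24\ell}$ under which distinct arguments differ in at least a quarter of the coordinates. A greedy choice works because $24(1-h_2(1/4))>4$.

A *test* is a triple $(v,j,t)\in[K]\times[24\ell]\times[\ell]$. The *answer* of a labeling $x$ to this test is the pair of bits
$$\big(\mathrm{enc}(x_v)_j,\ o_v(x_v)_t\big).$$
Labelings $x^1,\dots,x^r$ *pass* the test for $u\in\mathcal U$ if all their answers coincide and the second bit equals $u_{v,t}$. If $v$ is not an output cell, both the second bit and $u_{v,t}$ are read as zero.

Suppose that each $x^e$ satisfies the edges in $E_e$. Then
$$\Pr[\text{a uniformly random test is failed}]\ge\Delta\theta/4. \tag{2}$$
Indeed, if the labelings disagree on more than $\Delta k$ cells, the first bits already give (2). Otherwise, $x^1$ can violate only edges that meet a cell of disagreement, and there are at most $4\Delta k$ of these. By Lemma 5, its second bit is then wrong with probability at least $\Delta m/(K\ell)=\Delta\theta$.

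### 4.2 Repeating the Test

Fix a depth $L\ge1$. The positions of our words are the sequences $(\tau_1,\dots,\tau_L)$ of $L$ tests in lexicographic order. There are
$$n_0=(24K\ell^2)^L$$
of them.

A *strategy* of employee $e$ assigns a labeling that satisfies $E_e$ to every sequence of fewer than $L$ tests. The strategy defines a word. Its letter at $(\tau_1,\dots,\tau_L)$ is a list of $L$ answers, of which the $i$-th is the answer to $\tau_i$ of the labeling assigned to $(\tau_1,\dots,\tau_{i-1})$. Let $W_e$ be the set of all these words.

**Lemma 6.** *$W_e$ is generated by a context-free grammar of size $2^{O(\ell+L)}$.*

*Proof.* Add dummy cells $0$ and $K+1$, each with the single label $0$. Extend $E_e$ to a triangulation of the polygon $0,1,\dots,K+1$, including its sides. The added edges carry no equations.

There is a non-terminal $N_\sigma$ for each list $\sigma$ of at most $L$ answers, and the empty list gives the start symbol. If $|\sigma|=L$, then $N_\sigma$ produces the letter $\sigma$.

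For $|\sigma|<L$, introduce a non-terminal $[\sigma;v,a;v',a']$ for each edge $v<v'$ of the triangulation and each pair of labels $a,a'$ that satisfies it. Add the production $N_\sigma\to[\sigma;0,0;K+1,0]$. If $v'=v+1$, then $[\sigma;v,a;v',a']$ produces the empty word. Otherwise, the edge $vv'$ lies in a unique triangle with a third vertex $v''$ between $v$ and $v'$. For every label $a''$ for which the non-terminals on the right exist, add
$$[\sigma;v,a;v',a']\ \to\ [\sigma;v,a;v'',a'']\ \ \Pi\ \ [\sigma;v'',a'';v',a'].$$
Here $\Pi$ lists, for all $(j,t)$ in order, the non-terminal $N_{\sigma'}$ whose list $\sigma'$ extends $\sigma$ by the answer of $a''$ to $(v'',j,t)$.

Expanding $N_\sigma$ down to the next level chooses one label per cell, checks exactly the edges of $E_e$, and creates one non-terminal per test in lexicographic order. These are expanded independently, so the language is $W_e$. The size is $O(4^LK2^{12\ell}\ell^2)$. □

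A non-terminal remembers only two bits from each earlier level. This is why the depth and the block length add in the exponent instead of multiplying.

For $u\in\mathcal U$, define rewards $p_u$ as follows. A position earns $1/n_0$ if all employees have the same letter there and the second bits of this letter agree with $u$ at all $L$ tests. Otherwise it earns nothing.

Fix any strategies and reveal the tests of a random position one at a time. The labelings that must answer a test are determined by the earlier tests. Hence (2) gives
$$\mathrm{OPT}(p_u)\le(1-\Delta\theta/4)^L\le\exp(-\Delta\theta L/4). \tag{3}$$

A consistent labeling $x$ gives a constant strategy that is available to every employee. Call its word $w_x$. When all employees choose $w_x$, the reward is
$$V_x(u)=\left(1-\frac{d_H(u,o(x))}{K\ell}\right)^L. \tag{4}$$

**Lemma 7.** *Consider a $(\gamma,d)$-network and a depth $L\le d$. Let $0<\eta<1/2$ and $\alpha\le1$. Let $Q$ have a semidefinite description of size $S$ and contain a point $z_x$ for each consistent $x$. Suppose that for each $u\in\mathcal U$ some affine function is at most $\alpha$ on $Q$ and equals $V_x(u)$ at each $z_x$. Then*
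$$c_2(S+1)^2\ge\big((1-\eta\theta)^L-\alpha\big)\exp(c_1d\,\eta^{3/2}).$$
*In particular, with $\lambda=\Delta\theta L/16$, every relaxation with gap at most $\exp(2\lambda)$ of the joint polytope of $W_1,\dots,W_r$ satisfies*
$$c_2(S+1)^2\ge\lambda\exp(-2\lambda)\exp\!\big(c_1d\,(\Delta/32)^{3/2}\big). \tag{5}$$

*Proof.* We may assume that $(1-\eta\theta)^L>\alpha$. Apply Theorem 3 to the coset $\mathcal U$ and to the outputs $o(x)$ of the consistent labelings. Both families are $2d$-wise uniform. Formula (4) defines $V_x$ on the whole cube, and $F_x=\alpha-V_x$ is a polynomial of degree at most $L\le d$. Its values on $\mathcal U$ lie in $[0,1]$. The noise $\xi$ has expected weight $\eta m=\eta\theta K\ell$, so Jensen's inequality gives
$$\mathbb E_\xi V_x(o(x)\oplus\xi)\ge(1-\eta\theta)^L.$$
This proves the first claim.

For the second, (3) shows that $p_u\cdot z\le\alpha:=\exp(-2\lambda)$ on the relaxation. Take $\eta=\Delta/32$. Then $(1-\eta\theta)^L\ge\exp(-2\eta\theta L)=\exp(-\lambda)$, and $\exp(-\lambda)-\exp(-2\lambda)\ge\lambda\exp(-2\lambda)$. □

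### 4.3 One Fixed Grammar

The next lemma adapts Greibach's construction [7] to move the grammars into the domains.

**Lemma 8.** *There are a context-free grammar $G_0$ and a constant $c_3$ with the following property. Let $P$ be the joint polytope of $r\le3$ constraints of length $n_0$, with unrestricted domains and grammars of size at most $g$. For every $n\ge(n_0g)^{c_3}$ there are $r$ constraints of length $n$ with grammar $G_0$ such that any relaxation of their joint polytope $P'$ yields a relaxation of $P$ with no larger size and no larger gap.*

*Proof.* The alphabet of $G_0$ consists of the bits $0$ and $1$, two kinds of brackets, a blank, and a separator. An *item* is a selector bit followed by brackets and blanks. A *slot* is a list of items followed by the separator. A list of slots belongs to $L(G_0)$ if exactly one selector in each slot is $1$ and the brackets of the selected items together form a well-bracketed word. A pushdown automaton recognizes this language.

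Bring the given grammars into Greibach normal form. Encode their non-terminals by distinct strings $\mathrm{open}(A)$ of opening brackets, all of the same positive length. Let $\mathrm{close}(A)$ be the matching closing string. Associate with a production $A\to aB_1\cdots B_h$ the string
$$\mathrm{close}(A)\,\mathrm{open}(B_h)\cdots\mathrm{open}(B_1).$$
A list of productions is a complete leftmost derivation from $S_e$ exactly when their strings, preceded by $\mathrm{open}(S_e)$, are well bracketed.

Use $n_0$ slots. Each has one item for every $r$-tuple of productions, one from each grammar. For employee $e$, the item contains the string of the $e$-th production, preceded in the first slot by $\mathrm{open}(S_e)$. Pad with blanks so that the selectors of all employees are aligned and the length is $n$. Selectors have the domain $\{0,1\}$, and all other positions are fixed.

Define a linear map $\Phi$ as follows. Its coordinate $(i,a_1,\dots,a_r)$ is a sum over the items of slot $i$ whose productions emit $a_1,\dots,a_r$. Each summand is the variable stating that all employees select that item.

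Every vertex of $P$ is the image of a vertex of $P'$. The image of every vertex of $P'$ is a vertex of $P$ with some positions set to zero. For $p\ge0$, the rewards $\Phi^{\mathsf T}p$ are therefore nonnegative, and their optimum over $P'$ is $\mathrm{OPT}(p)$. The image under $\Phi$ of a relaxation of $P'$ is thus the required relaxation. □

### 4.4 Proof of Theorem 5

*The grid network.* Let $\kappa\ge10$ be an integer with $2\kappa^2\le2^\ell$. Put $m=2\kappa\ell$ and $d=\lfloor m/20\rfloor$. Choose a binary $m\times(m/2)$ matrix $\Gamma$ in which any $2d$ rows are linearly independent. Its rows can be chosen greedily because $h_2(1/10)<1/2$. Divide $\Gamma$ into $\ell\times\ell$ blocks $\Gamma_{ij}$.

Take a grid with $2\kappa$ rows and $\kappa$ columns. Number its cells row by row, reversing the direction after each row. The label of cell $(i,j)$ consists of a value $a\in\mathbb F_2^\ell$ and an incoming sum $b\in\mathbb F_2^\ell$. Its outgoing sum is $b+\Gamma_{ij}a$. In the first cell of each row, $b$ must be zero.

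Vertical edges equate values. Horizontal edges equate an outgoing sum with the next incoming sum. The last cell of each row outputs its outgoing sum. Thus $\mathcal C$ is the column space of $\Gamma$, which has dimension at most $m/2$ and is $2d$-wise uniform.

The vertical edges between rows $i$ and $i+1$ are nested. Put them into $E_1$ for odd $i$ and into $E_2$ for even $i$. Horizontal edges join consecutive cells and cross nothing, so we put them into $E_1$. This is a $(1/2,d)$-network with $K=2\kappa^2$ and $\theta=1/\kappa$.

*Parameters.* Set
$$\ell=\lfloor c'\log n\rfloor,\qquad \kappa=\lceil C's\rceil,\qquad L=\left\lfloor\frac{\ell}{\log(24K\ell^2)}\right\rfloor,$$
where $c'>0$ and $C'\ge10$ are constants chosen below. Once they are fixed, we have $24K\ell^2\le2^\ell$ for all $s\le n^c$, provided that $c$ is small and $n$ is large. Then $1\le L\le\ell\le d$ and $n_0\le2^\ell$.

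By Lemma 6, the grammars have size $2^{O(\ell)}$ with an absolute constant in the exponent. Choose $c'$ so small that Lemma 8 applies at length $n$.

The number $\lambda=\Delta L/(16\kappa)$ lies between $\Delta2^{-\ell}/16$ and $\ell$. Hence (5) gives $(S+1)^2\ge2^{\Omega(\kappa\ell)-O(\ell)}$, again with absolute constants. Choose $C'$ so large that this forces $S>n^s$.

Every relaxation of size at most $n^s$ therefore has gap greater than $\exp(2\lambda)$. Since $\log(24K\ell^2)=O(\log(s\log n))$, we have
$$\lambda=\Omega\!\left(\frac{\log n}{s\log(s\log n)}\right).$$
Decreasing $c$ if necessary completes the proof. □

### 4.5 Proof of Theorem 6

A third employee allows us to replace the grid by an expander, for which $\theta=1$.

*The graph.* Dujmović, Sidiropoulos, and Wood [6] construct, for some $\varepsilon_0>0$ and infinitely many $N$, a bipartite graph with two ordered sides of size $N$ and the following properties. It is the union of three order-preserving matchings. Every set $Y$ of at most $N/2$ vertices of the first side has at least $(1+\varepsilon_0)|Y|$ neighbors. If we list the first side forwards and then the second side backwards, each matching is non-crossing.

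Every partition of this graph into parts of at most $N/2$ vertices cuts at least $\varepsilon_0N$ edges. To see this, sum the neighborhood bound over the parts and subtract the $N$ vertices of the second side.

Fix a rational $h\in(0,\varepsilon_0/4]$ and start with a single part. As long as some part has more than $N/2$ vertices and contains a set $Y$ of at most half its size with fewer than $h|Y|$ edges to the rest of the part, split $Y$ off. A vertex is split off at most twice, so fewer than $4hN\le\varepsilon_0N$ edges are cut. Some final part must therefore have $K>N/2$ vertices. In the graph that it induces, every set $Y$ of at most $K/2$ vertices is left by at least $h|Y|$ edges. We use this graph, with its edges assigned to the three matchings.

*The network.* Choose an integer $b=\Theta(\log K)$ such that $2^{hb/2}\ge3K$ and $\ell=(3+h/2)b$ is an integer. Give each edge $2b$ bits and each cell $v$ another $(3-\deg v)b$ private bits. A label consists of the private bits of the cell and a copy of the bits of each incident edge. Each edge equates its two copies.

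A consistent labeling has $3bK$ free bits. A set $Y$ of at most $K/2$ cells sees at least $(3+h)b|Y|$ of them.

Make every cell an output cell, with an independent and uniformly random linear map. Then $\dim\mathcal C\le3bK=(1-\gamma)m$ for $\gamma=h/(6+h)$.

Consider a fixed sum of output bits that involves exactly the cells of $Y$. It is a uniformly random linear function of the bits that $Y$ sees. The expected number of identically vanishing sums with $1\le|Y|\le K/2$ is thus at most
$$\sum_{j\ge1}K^j\,2^{\ell j}\,2^{-(3+h)bj}\le\sum_{j\ge1}3^{-j}<1.$$
Some choice of the maps therefore gives a $(\gamma,\lfloor K/4\rfloor)$-network with $\theta=1$.

*Parameters.* Take $L=\lceil8\ln\rho/\Delta\rceil$, so that $\exp(2\lambda)\ge\rho$. For large $K$ we have $L\le d$, and (5) gives $S\ge2^{\Omega(K)}$. Lemmas 6 and 8 realize the instance with $G_0$ at a length $n=K^{O(L)}=K^{O(\log\rho)}$. □

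## 5 Implications for Shift Scheduling Problems

Let positions be periods and letters be activities, and let the grammars describe the legal shifts of two employees. Nonnegative rewards can express the demand that is covered in a period, or the value of having both employees on the same task.

**Corollary 1.** *For $0<\varepsilon\le1$, this problem has a linear relaxation with gap at most $1+\varepsilon$ and size $(ng)^{O(\varepsilon^{-1}\log n)}$. It also has a $(1+\varepsilon)$-approximation algorithm with the same bound on the number of arithmetic operations.*

*Conversely, let $c$ be as in Theorem 5, let $n$ be large, and let $n^{-c/2}\le\varepsilon\le1$. For $G_0$ and suitable domains, gap $1+\varepsilon$ requires size $n^{\Omega(X/\log X)}$, where $X=\varepsilon^{-1}\log n$. Every constant gap requires size $n^{\Omega(\log n/\log\log n)}$ for suitable domains.*

*Proof.* For the upper bound, use Theorem 4 with $s=\lceil\ln n/\ln(1+\varepsilon)\rceil$. For the lower bound, use Theorem 5 with $s=c''X/\log X$, where $c''\le1$ is a small constant. Since $s\log n\le X^2$, the logarithm of the gap is at least $c\varepsilon/(2c'')$. For small $c''$ this exceeds $\log(1+\varepsilon)$. With $\varepsilon=1$ and a sufficiently small $c''$, it exceeds any given constant. □

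Demands are often stated as hard constraints. Let $F_i$ be the set of activity pairs allowed in period $i$. If $F_i$ is equality, we obtain the conjunction of two grammar constraints on the same variables. Let $P_\varepsilon$ be the convex hull of the vectors $(y(w^1),y(w^2))$ of the pairs of legal shifts that violate $F_i$ in at most $\varepsilon n$ periods.

**Corollary 2.**

*(a) For $0<\varepsilon<1$ there is a polytope $R$ with $P_0\subseteq R\subseteq P_\varepsilon$ that has only integer vertices and a linear description of size $(ng)^{O(\varepsilon^{-1}\log n)}$.*

*(b) For every fixed $0<\varepsilon<1$ and infinitely many $n$, there are two grammars of size $n^{O(1)}$ such that, with each $F_i$ being equality, every semidefinite description of a set between $P_0$ and $P_\varepsilon$ has size $n^{\Omega(\log n/\log\log n)}$.*

Thus, if a feasible schedule exists, an optimal vertex of $R$ gives two legal shifts that cost no more than the best feasible schedule and meet the demands in all but $\varepsilon n$ periods. This holds for arbitrary linear costs.

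*Proof.* (a) Remove from $G^{(\omega)}$ the tied leaves whose pair of letters is not allowed. Attach to each non-terminal a counter for the number of free leaves of employee 1 that it derives, and admit only words where this number is at most $\varepsilon n$. The size grows by a factor polynomial in $n$. Let $R$ be the image, in the letter variables of the two employees, of the polytope that Theorem 1 gives for this grammar at length $4n-2$.

By Lemmas 1 and 2, every vertex of $R$ is the vector of a pair of legal shifts with at most $\varepsilon n$ violations. Given a pair without violations, apply Lemma 4 with all $q_i=1$ and $s=\lceil\varepsilon^{-1}\ln n\rceil$. It yields $|J|\ge\exp(-\varepsilon)\,n\ge(1-\varepsilon)n$. With $\omega$ as in Theorem 4, Lemma 2 shows that the pair lies in $R$.

(b) Choose an integer $T\ge1$ with $\exp(-\Delta T/4)\le(1-\varepsilon)/3$. Take the grid network with large $\kappa$, block length $\ell=\lceil\kappa\log\kappa\rceil$, and depth $L=T\kappa\le d$. Then $n=n_0=2^{\Theta(\kappa\log\kappa)}$, and the grammars of Lemma 6 have size $n^{O(1)}$.

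For $u\in\mathcal U$, consider the fraction of positions at which all second bits of the letter of employee 1 agree with $u$. This is a linear function of $y(w^1)$, and it equals $V_x(u)$ at the pair $(w_x,w_x)$, which lies in $P_0$. By (3), it is at most $\alpha=\varepsilon+(1-\varepsilon)/3$ on $P_\varepsilon$.

For $\eta=(1-\varepsilon)/(3T)$ we have $(1-\eta/\kappa)^L-\alpha\ge(1-\varepsilon)/3$. Lemma 7 now gives size $2^{\Omega(\kappa^2\log\kappa)}=n^{\Omega(\log n/\log\log n)}$. □

## 6 Conclusion

The cost of a tight linearization depends sharply on the number of coupled grammar constraints. For one constraint, polynomial size gives the convex hull. For two, quasi-polynomial size is sufficient for every constant gap greater than one, and it is necessary in the worst case. For three, a constant gap can require size $2^{n^{\Omega(1)}}$.

Two questions remain. Our bounds on the logarithm of the gap at size $S$ differ by a factor of order $\log\log S$, and we do not know which of them is tight. The constants in Lemma 4 are also far too large for direct use, so it would be interesting to learn which widths suffice for the grammars that occur in practice.
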